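\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}

\title{ASTRAL is minimax optimal: exactly how many genes are needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ASTRAL estimates a species tree by maximizing the number of quartet topologies it shares with a collection of gene trees. Shekhar, Roch and Mirarab proved that, under the multispecies coalescent, its exact version needs on the order of $f^{-2}\log n$ genes, where $n$ is the number of species and $f$ is the shortest internal branch length. Their upper and lower bounds differ by a factor of $90$, and they left open whether another method based on gene tree topologies could do better. We determine the worst-case \emph{error probability} of exact ASTRAL up to a constant factor, uniformly in $n$, in the number of genes, and in $f$ bounded above. We also prove that no method based on topologies improves on it by more than a constant factor. As a result, the number of genes that is necessary and sufficient for error probability $\epsilon$ is
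\[
\frac{\log(n/\epsilon)-\frac12\log\log(n/\epsilon)+O(1)}{I(f)},
\]
where $I(f)=\frac34f^2+O(f^3)$ is the error exponent of a single quartet. Greedy insertion of the species in random order attains the same bound in polynomial time.
\end{abstract}

\section{Introduction}

Different regions of a genome can have different evolutionary trees, and these gene trees need not agree with the tree of the species that carry them. A common reason is incomplete lineage sorting, which is described by the multispecies coalescent (MSC)~\cite{RY}. In this model, gene lineages are traced backwards through the species tree, and any two lineages in the same branch merge at rate one. The shorter a branch is in these coalescent units, the weaker the trace it leaves in the gene trees.

Summary methods estimate the species tree from a sample of $m$ gene trees. Among the most used is ASTRAL~\cite{astral,astral2}, which looks for the tree sharing the largest number of four-leaf (quartet) topologies with the sample. It is consistent because the most probable unrooted topology of every quartet is that of the species tree~\cite{ADR}. Following~\cite{SRM}, we write ASTRAL* for the version that optimizes over all binary trees. ASTRAL-I and ASTRAL-II optimize over trees built from a restricted set of bipartitions.

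The sample complexity of ASTRAL* was first studied by Shekhar, Roch and Mirarab~\cite{SRM}. For $n$ species and shortest internal branch length $f<\log\sqrt2$, their main theorem states that the error probability is at most $\epsilon$ once
\begin{equation}\label{eq:srm}
m>\frac{9}{2(1-e^{-f})^2}\log\bigg(\frac{4\binom n4}{\epsilon}\bigg).
\end{equation}
For small $f$ and large $n$, this is about $18f^{-2}\log n$. They also found trees on which ASTRAL* fails with $\frac a5f^{-2}\log n$ genes, for any $a<1$. They left open the best sample complexity attainable from gene tree topologies.

A single branch is much better understood. Roch~\cite{Roch} computed the rate $I(f)\sim\frac34f^2$ at which the error of the plurality rule decays for a rooted triple, and the same calculation applies to an unrooted quartet. Chan, Li and Scornavacca~\cite{CLS} found the large-$m$ asymptotics of the error for four species, sharpened the sample complexity bounds, and derived asymptotic error bounds for general species trees. In other directions, Hill, Legried and Roch~\cite{HLR} studied quartet methods in the presence of duplication and loss, and Mossel and Roch~\cite{MR} proved information-theoretic bounds for distance methods applied to sequences.

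Knowing the exact rate for one quartet does not settle the problem for large trees. A union bound over quartets gives the error bound $2\binom n4e^{-mI(f)}$, and hence about $\frac{16}3f^{-2}\log n$ genes. We know of no earlier bound with a smaller leading constant. A union bound asks every quartet to be resolved correctly, whereas ASTRAL* can succeed when some quartets are wrong. Brown and Truszkowski~\cite{BT} exploit such redundancy when quartets err independently. Under the MSC, however, all quartets are read from the same gene trees and can be almost perfectly correlated.

In this paper, we show that the $\binom n4$ quartets together make ASTRAL* fail no more often than $O(n)$ separate four-species problems would. We also show that every method based on topologies must, on some trees, solve $\Omega(n)$ such problems. This determines the sample complexity up to an additive $O(f^{-2})$, and shows that the correct leading constant is $4/3$ (Table~\ref{tab:sum}).

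\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\caption{Bounds on the number of genes, as multiples of $f^{-2}\log n$, for fixed $\epsilon$, small $f$ and large $n$.}
\label{tab:sum}
\begin{small}
\begin{tabular}{|l||c|c|}
\hline
 & \textbf{Sufficient for ASTRAL*} & \textbf{Necessary}\\\hline
Shekhar, Roch and Mirarab~\cite{SRM} & $18$ & $1/5$, for ASTRAL*\\\hline
Exact quartet rate~\cite{Roch,CLS} with a union bound & $16/3$ & --\\\hline
This paper & $4/3$ & $4/3$, for all topology methods\\\hline
\end{tabular}
\end{small}
\end{table}

\section{Theoretical bounds}

This section states the results and explains the ideas behind them. Complete proofs are in the appendix.

Let $\mathcal S(n,f)$ be the set of binary species trees on $n\ge4$ leaves in which every internal branch of the unrooted tree has length at least $f>0$. We write $S$ for the unrooted topology of the species tree. The input consists of $m\ge1$ independent, error-free gene tree topologies drawn from the MSC, with one lineage per species. If the middle path of a quartet has length $d$ in the species tree, then a gene tree displays the topology of $S$ on that quartet with probability $1-\frac23e^{-d}$, and each alternative with probability $\frac13e^{-d}$~\cite{ADR}. Our upper bounds use no other property of the MSC. Put
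\[
p=1-\tfrac23e^{-f},\qquad r=\tfrac13e^{-f},\qquad
I(f)=-\log\big(r+2\sqrt{pr}\big)=\tfrac34f^2+O(f^3),
\]
and
\begin{equation}\label{eq:kappa}
\kappa=\frac{e^{-mI(f)}}{\sqrt{1+mI(f)}}.
\end{equation}
As we will see, $\kappa$ is the order of the error probability for four species and one branch of length $f$.

Let $E$ be the event that some binary tree other than $S$ has a quartet score at least as large as that of $S$. Outside $E$, ASTRAL* is correct however it breaks ties. We fix an arbitrary $F>0$. The letters $c,C,C'$ denote positive constants that depend only on $F$ and may change between occurrences.

\subsection{Upper bounds}

Our main result is the following.

\begin{theorem}\label{thm:main}
For all $n\ge4$, $m\ge1$ and $0<f\le F$, and for every species tree in $\mathcal S(n,f)$,
\[
P(E)\le C\,n\,\frac{e^{-mI(f)}}{\sqrt{1+mI(f)}}=Cn\kappa .
\]
\end{theorem}

The proof (Appendix~\ref{sec:p-main}) starts from the fact that a tree usually cannot change one quartet without changing many others. Let $D(q)$ be the smallest number of quartets on which a tree must differ from $S$ if it differs on $q$. We show that, in a suitable form of the union bound, $q$ needs to be counted only with weight $1/D(q)$, whatever the dependence between quartets. These weights sum to $O(n\log n)$ for every tree shape. To remove the logarithm, we divide the quartets around each branch into at most $16$ cells. A competing tree that changes only part of a cell must also change many quartets whose middle path contains two or more branches, and those are strongly supported by the data.

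The weights $1/D(q)$ are an instance of the sensitivities of Langberg and Schulman~\cite{LS}, and are related to the edge weights of Bencz\'ur and Karger~\cite{BK}. In both works, such weights serve as sampling probabilities.

The first half of the argument already gives a bound that has explicit constants and does not require the MSC.

\begin{theorem}\label{thm:explicit}
Let $S$ be a binary tree on $n\ge4$ leaves, and let the gene trees be i.i.d.\ binary trees on the same leaves. Suppose that, for every quartet, the topology of $S$ has probability at least $p_0$ and each alternative has probability at most $r_0$, where $0<r_0<p_0$. Then
\[
P(E)\le 2\min\bigg\{\binom n4,\;9n\log(en)\bigg\}\Big(1-(\sqrt{p_0}-\sqrt{r_0})^2\Big)^m .
\]
In particular, under the MSC and for every $f>0$, ASTRAL* is correct with probability at least $1-\epsilon$ if
\begin{equation}\label{eq:explicit}
m\ge\frac1{I(f)}\log\bigg(\frac{18\,n\log(en)}{\epsilon}\bigg).
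\end{equation}
\end{theorem}

The optimization problem solved by ASTRAL* is NP-hard~\cite{LaS}, so we also analyze \emph{greedy placement}. This method orders the species uniformly at random and starts from the tree on the first three. It then attaches each further species to a branch that maximizes the quartet score on the species seen so far. It scores $O(n^2)$ trees in all, and thus runs in polynomial time. Zhang and Mirarab~\cite{ZM} use this strategy as the basis of their search algorithm and prove that it is consistent.

\begin{theorem}\label{thm:greedy}
Under the assumptions of Theorem~\ref{thm:main}, greedy placement returns a wrong tree with probability at most $Cn\kappa$.
\end{theorem}

\subsection{Lower bounds}

By a \emph{topology method} we mean any rule, possibly randomized, that maps $m$ gene tree topologies to an unrooted species tree. The rule may know $n$ and $f$ and may use unlimited computation. It may also see the roots of the gene trees, but not the times or ranks of their nodes.

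\begin{theorem}\label{thm:lower}
Let $n\ge4$, $m\ge1$ and $0<f\le F$. For every topology method, there is a species tree in $\mathcal S(n,f)$ on which the method is wrong with probability at least $1-e^{-cn\kappa}$.
\end{theorem}

The proof (Appendix~\ref{sec:p-lower}) uses the trees that Shekhar {\em et al.}~\cite{SRM} designed against ASTRAL*, in which about $n/3$ triples of species are separated by long branches. We choose the resolution of each triple at random, identify the best possible decision rule, and estimate its error on one triple up to a constant factor.

\subsection{Summary of results}

We have $\min\{1,Cx\}\le C'(1-e^{-cx})$ for all $x\ge0$. Hence the worst-case error probabilities of ASTRAL* and of greedy placement are within a constant factor of the smallest possible one, for every $n$ and $m$. Solving for $m$ gives the following.

\begin{corollary}\label{cor:threshold}
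Let $n\ge4$, $0<f\le F$ and $0<\epsilon\le1/2$, and put
\[
m_*=\frac{\log(n/\epsilon)-\frac12\log\log(n/\epsilon)}{I(f)} .
\]
If $m\ge m_*+C/I(f)$, then ASTRAL* and greedy placement each have error probability at most $\epsilon$ on every tree in $\mathcal S(n,f)$. If $m\le m_*-C/I(f)$, then every topology method has error probability greater than $\epsilon$ on some tree in $\mathcal S(n,f)$.
\end{corollary}

\begin{remark}
Let $n\to\infty$ and $f\to0$ at arbitrary relative speeds, with $m\sim af^{-2}\log n$. By Theorems~\ref{thm:main} and~\ref{thm:lower}, the worst-case error of ASTRAL* tends to $0$ if $a>4/3$, while that of every topology method tends to $1$ if $a<4/3$.
\end{remark}

\section{Discussion}

\subsection{Gene tree error}

Theorem~\ref{thm:explicit} applies to estimated gene trees, provided that they are i.i.d.\ and binary and that their quartet probabilities still favor $S$. Estimation errors within a gene tree may be arbitrarily dependent. The condition on quartet probabilities is a real restriction, since long branch attraction can make summary methods inconsistent when genes are short~\cite{RNW}.

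\subsection{ASTRAL-I and ASTRAL-II}

Outside $E$, a constrained version of ASTRAL is correct whenever its constraint set contains all bipartitions of $S$. The number of genes needed for the gene trees themselves to supply these bipartitions was bounded by Uricchio {\em et al.}~\cite{UWR}, and more tightly by McNulty~\cite{McN}. We do not improve those bounds, and we do not claim that the default constraint sets attain $m_*$. However, suppose that the $n-3$ nontrivial bipartitions found by greedy placement are added to the constraint set. Then Theorems~\ref{thm:main} and~\ref{thm:greedy} show that the constrained algorithm has error probability $O(n\kappa)$, and so it is optimal in the same sense as ASTRAL*.

\subsection{Practical implications}

We have not optimized the constant in Theorem~\ref{thm:main}, and~\eqref{eq:explicit} is the bound to use for numerical work. For $n=1000$, $f=0.01$ and $\epsilon=0.1$, the bound~\eqref{eq:srm} asks for about $1{,}280{,}000$ genes. The union bound with the exact rate asks for about $371{,}000$, and~\eqref{eq:explicit} asks for about $192{,}000$.

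The optimality proved here concerns the worst case over $\mathcal S(n,f)$. Another method may be preferable on a particular tree, as the comparison with NJst in~\cite{SRM} illustrates. Methods that observe exact coalescence times are also outside the scope of Theorem~\ref{thm:lower}, and their error exponent can be of order $f$~\cite{Roch}.

\appendix

\section{Proofs}

\subsection{Notation and definitions}

Trees are binary and unrooted unless stated otherwise, $\log$ is the natural logarithm, and $x_+=\max\{x,0\}$.

\paragraph*{Quartets.}
A quartet is a set of four leaves. If $S$ displays the quartet $q$ as $xx'|yy'$, the \emph{middle path} of $q$ is the path in $S$ that joins the $x$--$x'$ path to the $y$--$y'$ path, endpoints included. All its branches are internal. We call $q$ \emph{short} if this path is a single branch, and \emph{long} otherwise.

Number the three topologies of $q$ so that the first is that of $S$. Let $n_{qj}$ be the number of gene trees that display the $j$th, and put $Y_{qj}=n_{qj}-n_{q1}$ for $j=2,3$. If the tree $T$ displays topology $j(q,T)$ on $q$, its score is $s(T)=\sum_q n_{q,j(q,T)}$. Let $\Delta(T)$ be the set of quartets on which $T$ and $S$ differ. A binary tree is determined by its quartets, so $\Delta(T)\neq\emptyset$ when $T\ne S$. Moreover,
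\begin{equation}\label{eq:diff}
s(T)-s(S)=\sum_{q\in\Delta(T)}Y_{q,j(q,T)} .
\end{equation}
Given weights $w_q>0$, write $w(\Delta)=\sum_{q\in\Delta}w_q$ and
\[
D_w(q)=\min\{w(\Delta(T)) : q\in\Delta(T)\}.
\]
When all weights equal $1$, we write $D(q)$.

\paragraph*{Directions.}
Let $\tau$ be a set of three leaves. Its \emph{median} in a tree $T$ is the vertex whose removal puts the three leaves in different components. The \emph{direction} of a leaf $x$ with respect to $\tau$ is the member of $\tau$ in the same component as $x$. If $x\in\tau$, the direction is $x$ itself. Otherwise, it is the leaf paired with $x$ in the topology of $\tau\cup\{x\}$. We use two immediate consequences.
\begin{itemize}
\item[(D1)] If $x$ has different directions with respect to $\tau$ in $S$ and in $T$, then $x\notin\tau$ and $\tau\cup\{x\}\in\Delta(T)$.
\item[(D2)] If $x$ and $x'$ have the same direction in $T$, and neither $y$ nor $y'$ has that direction, then $T$ displays $xx'|yy'$.
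\end{itemize}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:p-main}

We must show that $P(E)\le Cn\kappa$. Lemma~\ref{lem:union} is our replacement for the union bound. Lemmas~\ref{lem:triples}--\ref{lem:cells} control its combinatorial terms, and Lemma~\ref{lem:one} controls its probabilistic terms.

\begin{lemma}\label{lem:union}
Fix $\lambda>0$ and weights $w_q>0$, and set
\[
h_q=\frac{1}{D_w(q)}\sum_{j=2}^3\Ex\,(\lambda Y_{qj}+w_q)_+ .
\]
For any set $\mathcal Q$ of quartets, the probability that some $T\ne S$ satisfies $\Delta(T)\subseteq\mathcal Q$ and $s(T)\ge s(S)$ is at most $\sum_{q\in\mathcal Q}h_q$. In particular, $P(E)\le\sum_qh_q$.
\end{lemma}

\begin{proof}
Suppose that such a tree $T$ exists, and let $\Delta=\Delta(T)$. By~\eqref{eq:diff},
\[
\sum_{q\in\Delta}(\lambda Y_{q,j(q,T)}+w_q)_+\ \ge\ \lambda\big(s(T)-s(S)\big)+w(\Delta)\ \ge\ w(\Delta)>0 .
\]
Divide by $w(\Delta)$, and use that $D_w(q)\le w(\Delta)$ for $q\in\Delta$. After adding nonnegative terms, we get
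\[
\sum_{q\in\mathcal Q}\sum_{j=2}^3\frac{(\lambda Y_{qj}+w_q)_+}{D_w(q)}\ge1 .
\]
The left side does not involve $T$, so Markov's inequality gives the claim.
\end{proof}

Using a positive part in place of an exponential is a known way to retain the square-root factor in a tail bound; see Bentkus~\cite{Ben}.

For an internal vertex $v$ of $S$, let $t(v)$ be the number of triples of leaves with median $v$. This is the product of the numbers of leaves in the three components of $S-v$. Let $t(q)$ be the sum of $t(v)$ over all vertices of the middle path of $q$.

\begin{lemma}\label{lem:triples}
For every quartet $q$, we have $D(q)\ge t(q)/4$.
\end{lemma}

\begin{proof}
Let $S$ display $q$ as $xx'|yy'$, and let $q\in\Delta(T)$. Take any triple $\tau$ whose median in $S$ lies on the middle path of $q$. In $S$, at least one of the pairs $\{x,x'\}$ and $\{y,y'\}$ has a common direction with respect to $\tau$ that is shared by neither member of the other pair. If all four leaves kept their directions in $T$, then $T$ would display $xx'|yy'$ by (D2). So one of them changes direction, and by (D1) some quartet of $\Delta(T)$ contains $\tau$. There are $t(q)$ such triples, and a quartet contains only four triples.
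\end{proof}

\begin{lemma}\label{lem:total}
For every binary tree $S$ on $n\ge4$ leaves, $\sum_q1/D(q)\le9n\log(en)$.
\end{lemma}

\begin{proof}
We bound $\sum_q1/t(q)$. Choose a vertex whose removal leaves at most $n/2$ leaves in each component. The branch leading to the largest component has at least $n/3$ leaves on either side. Deleting this branch gives two rooted trees, with $n_1$ and $n_2$ leaves. For an internal vertex $u$, let $a_u$ and $b_u$ be the numbers of leaves below its two children. Then $a_ub_u$ counts the pairs of leaves whose lowest common ancestor is $u$, and
\begin{equation}\label{eq:tu}
t(u)=a_ub_u(n-a_u-b_u)\ge a_ub_u\,n/3 .
\end{equation}
We classify quartets by the endpoints $u,v$ of their middle path.

\paragraph*{Case 1 ($v$ is an ancestor of $u$).}
Fix $u$, and write $a=a_u$, $b=b_u$ and $\sigma=\sigma_0=a+b$. Let $v_1,v_2,\dots$ be the successive ancestors of $u$, and let $\sigma_i$ be the number of leaves below $v_i$. Define
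\[
\pi_0=ab,\qquad \pi_i=\pi_{i-1}+\sigma_{i-1}(\sigma_i-\sigma_{i-1}).
\]
Thus $\pi_i$ counts the pairs whose lowest common ancestor is one of $u,v_1,\dots,v_i$, and so $\pi_i\le\sigma_i^2/2$. There are $ab(\sigma_i-\sigma_{i-1})(n-\sigma_i)$ quartets with endpoints $u$ and $v_i$. By the equality in~\eqref{eq:tu}, each has $t(q)\ge\pi_i(n-\sigma_i)$. The contribution of $u$ is therefore at most
\[
ab\sum_{i\ge1}\frac{\sigma_i-\sigma_{i-1}}{\pi_i}
=ab\sum_{i\ge1}\frac{\pi_i-\pi_{i-1}}{\sigma_{i-1}\pi_i}.
\]
We split the last sum into three parts.
\begin{itemize}
\item A term with $\pi_i\le\sigma^2/2$ is at most $\sigma^{-1}\log(\pi_i/\pi_{i-1})$. These terms sum to at most $\sigma^{-1}\log(\sigma^2/(2ab))$.
\item Since $\sigma_{i-1}\ge\sqrt{2\pi_{i-1}}$, every term is at most $\sqrt2\,(\pi_{i-1}^{-1/2}-\pi_i^{-1/2})$. So the terms with $\pi_{i-1}\ge\sigma^2/2$ sum to at most $2/\sigma$.
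\item At most one term remains, and it is at most $1/\sigma$.
\end{itemize}
Let $H_u=a\log(\sigma/a)+b\log(\sigma/b)$. From $\log(\sigma/a)\ge b/\sigma$ and $\log(\sigma/b)\ge a/\sigma$, we get $ab/\sigma\le H_u/2$. Hence $u$ contributes at most
\[
\frac{ab}{\sigma}\Big(3-\log2+\log\frac\sigma a+\log\frac\sigma b\Big)
\le\frac{3-\log2}{2}H_u+H_u\le\frac94H_u .
\]
As $H_u=\sigma\log\sigma-a\log a-b\log b$, the sum of the $H_u$ telescopes to $n_1\log n_1+n_2\log n_2$. Case 1 thus contributes at most $\frac94n\log n$.

\paragraph*{Case 2 ($u,v$ are in the same rooted tree, and neither is an ancestor of the other).}
Their lowest common ancestor $o$ lies on the middle path. For a given $o$ there are $\binom{a_o}2\binom{b_o}2$ such quartets. By~\eqref{eq:tu}, they contribute at most $3a_ob_o/(4n)$. Since $\sum_oa_ob_o\le n^2/2$, Case 2 contributes at most $3n/8$.

\paragraph*{Case 3 ($u,v$ are in different rooted trees).}
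Let $\Pi(u)$ be the sum of $a_ob_o$, where $o$ ranges over $u$ and its ancestors. There are $a_ub_ua_vb_v$ quartets with endpoints $u,v$. By~\eqref{eq:tu}, each has
\[
t(q)\ge\frac n3\big(\Pi(u)+\Pi(v)\big)\ge\frac{2n}3\sqrt{\Pi(u)\Pi(v)} .
\]
So Case 3 contributes at most $3U_1U_2/(2n)$, where $U_i$ is the sum of $a_ub_u/\sqrt{\Pi(u)}$ over the internal vertices of the $i$th rooted tree.

To bound $U_i$, follow the path from the root that always moves to a larger child. The numbers $a_ub_u$ on this path are the increments of $\Pi$, and $\Pi\le n_i^2/2$. So the path contributes at most $\int_0^{n_i^2/2}x^{-1/2}dx=\sqrt2\,n_i$. If a subtree with $k$ leaves hangs from the path at $o$, then each of its internal vertices $u$ has $\Pi(u)\ge a_ob_o\ge k^2$. This subtree contributes at most $\binom k2/k\le k/2$. Hence $U_i\le(\sqrt2+\frac12)n_i\le2n_i$, and Case 3 contributes at most $6n_1n_2/n\le3n/2$.

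\medskip
Adding the three cases and applying Lemma~\ref{lem:triples} gives $\sum_q1/D(q)\le9n\log n+\frac{15}2n$.
\end{proof}

The next lemma shows that the logarithm can be removed for short quartets by giving long quartets more weight.

\begin{lemma}\label{lem:cells}
Give weight $1$ to short quartets and weight $W\ge1$ to long quartets. Then
\[
\sum_{q\ \mathrm{short}}\frac1{D_w(q)}\le16n+\frac{96\,n\log_2n}{W}.
\]
\end{lemma}

\begin{proof}
Let $uv$ be an internal branch of $S$. Removing $u$ and $v$ leaves four rooted subtrees, which we call the \emph{sides} of $uv$. The quartets with middle path $uv$ are those with one leaf in each side. Divide each side that has at least two leaves into two \emph{parts}, namely the leaf sets below the two children of its root. A side with one leaf forms a single part. A \emph{cell} is obtained by choosing one part from each side, and consists of all quartets with one leaf in each chosen part. The quartets with middle path $uv$ are thereby partitioned into at most $16$ cells.

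The reason for dividing the sides is the following property.
\begin{itemize}
\item[(P)] A quartet consisting of two leaves from one part, and one leaf from each of two other sides, is long.
\end{itemize}
Indeed, the middle path of such a quartet starts strictly below the root of the first side, passes through that root, and continues to $u$ or $v$.

Fix a cell, and label its parts $X_1,\dots,X_4$ so that their sizes satisfy $k_1\le k_2\le k_3\le k_4$. We claim that \emph{if $\Delta(T)$ contains some but not all quartets of the cell, then it contains at least $k_1k_3k_4/2$ long quartets.}

Let $\mathcal T$ be the set of triples with one leaf in each of $X_2,X_3,X_4$. For $x\in X_1$ and $\tau\in\mathcal T$, let $\chi(x,\tau)\in\{2,3,4\}$ be the index of the part that contains the direction of $x$ with respect to $\tau$ in $T$. The corresponding index in $S$ is the same for all $x$ and $\tau$. So the hypothesis of the claim implies that $\chi$ is not constant.

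\paragraph*{Case 1 ($\chi(x,\tau')\ne\chi(x,\tau'')$ for some $x,\tau',\tau''$).}
Take any $\tau\in\mathcal T$. In $S$, the direction of each $z\in\tau'\cup\tau''$ with respect to $\tau$ is the member of $\tau$ in the same part as $z$. Suppose this also held in $T$. Then $\tau'$ and $\tau''$ would have the same median as $\tau$ in $T$, with members of the same part lying in the same component. This would give $\chi(x,\tau')=\chi(x,\tau'')$, a contradiction.

By (D1), there is therefore a leaf $z\in\tau'\cup\tau''$ with $\tau\cup\{z\}\in\Delta(T)$. This quartet is long by (P), and it contains exactly two triples of $\mathcal T$. Letting $\tau$ vary, we find at least $k_2k_3k_4/2\ge k_1k_3k_4/2$ long quartets in $\Delta(T)$.

\paragraph*{Case 2 ($\chi(x,\tau)=\chi(x)$ depends only on $x$).}
Since $\chi$ is not constant, $k_1\ge2$, and at least $k_1-1\ge k_1/2$ unordered pairs $\{x,x'\}\subseteq X_1$ have $\chi(x)\ne\chi(x')$. Name the members of such a pair so that $\chi(x)\in\{3,4\}$. Take any $z_3\in X_3$ and $z_4\in X_4$, and complete them to a triple of $\mathcal T$. Applying (D2) to this triple shows that $T$ pairs $x$ with $z_{\chi(x)}$ in the quartet $\{x,x',z_3,z_4\}$. But $S$ pairs $x$ with $x'$. So this quartet lies in $\Delta(T)$, and it is long by (P). Different choices of the pair and of $z_3,z_4$ give different quartets. This proves the claim.

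\medskip
The cell has $k_1k_2k_3k_4$ quartets. By the claim, each of them satisfies
\[
D_w(q)\ge\min\{k_1k_2k_3k_4,\;Wk_1k_3k_4/2\}.
\]
Hence the cell contributes at most $1+2k_2/W$ to the sum in the lemma.

It remains to bound $k_2$. Let $\mu(u)$ be the smallest number of leaves in a component of $S-u$. At least two sides of $uv$ have at most $\max\{\mu(u),\mu(v)\}$ leaves. Indeed, if $\mu(u)$ is attained by the component containing $v$, then both sides at $v$ qualify. The same holds with $u$ and $v$ exchanged. In the remaining case, one side at $u$ and one side at $v$ qualify. Thus $k_2\le\mu(u)+\mu(v)$.

Now root $S$ on any branch, and choose a smaller child at each vertex. A leaf lies below the chosen child of at most $\log_2n$ vertices, because the number of descendant leaves at least doubles at each of them. Hence $\sum_u\mu(u)\le n\log_2n$. There are $n-3$ internal branches, and each vertex belongs to at most three. The sum over all cells is therefore at most $16\,(n+6n\log_2n/W)$.
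\end{proof}

From now on, except in Appendix~\ref{sec:p-explicit}, we put
\[
\lambda=\tfrac12\log(p/r),\qquad \delta=p-r=1-e^{-f},\qquad L=mI(f),\qquad K=m\delta^2/4 .
\]
The functions $\lambda^2$, $\delta^2$ and $I(f)$ are positive and continuous on $(0,F]$. As $f\to0$, they are asymptotic to $\frac94f^2$, $f^2$ and $\frac34f^2$, respectively. Therefore
\begin{equation}\label{eq:compare}
\lambda\le C,\qquad cL\le m\lambda^2\le CL,\qquad K\ge cL .
\end{equation}
Parts (a) and (b) of the next lemma are estimates of Bahadur--Rao type~\cite{BR}; see also~\cite{CLS}. We prove them because we need uniformity as $f\to0$.

\begin{lemma}\label{lem:one}
Let $0<f\le F$ and $j\in\{2,3\}$. Let $Y=Y_{qj}$, where the middle path of $q$ has length $d$.
\begin{itemize}
\item[(a)] If $d\ge f$, then $\Ex\,(\lambda Y+1)_+\le C\kappa$.
\item[(b)] If $d=f$, then $P(Y\ge0)\ge c\kappa$.
\item[(c)] If $d\ge2f$, then $\Ex\,(\lambda Y+1+K)_+\le e^{-L-K}$.
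\end{itemize}
\end{lemma}

\begin{proof}
The variable $Y$ is a sum of $m$ independent copies of a step $Z$ that takes the values $-1,0,1$ with probabilities $1-\frac23e^{-d},\frac13e^{-d},\frac13e^{-d}$. The step decreases stochastically as $d$ grows. So we may take $d=f$ in (a) and $d=2f$ in (c).

For $d=f$, we have $\Ex e^{\lambda Z}=\rho$, where $\rho=r+2\sqrt{pr}=e^{-I(f)}$. Let $\tilde Y$ be a sum of $m$ independent steps that equal $1$ and $-1$ with probability $\sqrt{pr}/\rho$ each, and equal $0$ otherwise. Comparing the probabilities of sequences of steps gives
\begin{equation}\label{eq:tilt}
P(Y=k)=e^{-L}e^{-\lambda k}P(\tilde Y=k).
\end{equation}
The number $N$ of nonzero steps of $\tilde Y$ is binomial with success probability $2\sqrt{pr}/\rho\ge2/3$. Given $N$, the sum $\tilde Y$ is a simple symmetric random walk at time $N$.

(a) We use the standard bounds $2^{-N}\binom N{\lfloor N/2\rfloor}\le(N+1)^{-1/2}$ and $\Ex(N+1)^{-1}\le3/(2(m+1))$. With Jensen's inequality, they give $P(\tilde Y=k)\le\sqrt{2/m}$ for all $k$. The function $\psi(x)=(1+x)_+e^{-x}$ is unimodal, with maximum $1$ and integral $e$. Hence $\sum_{k\in\mathbb Z}\psi(\lambda k)\le1+e/\lambda$. By~\eqref{eq:tilt} and~\eqref{eq:compare},
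\[
\Ex\,(\lambda Y+1)_+=e^{-L}\,\Ex\,\psi(\lambda\tilde Y)
\le e^{-L}\min\bigg\{1,\frac{\sqrt2\,(\lambda+e)}{\lambda\sqrt m}\bigg\}\le C\kappa .
\]

(b) Conditioning on $N$ shows that $P(\tilde Y\in\{2i,2i+1\})$ is nonincreasing in $i\ge0$. Let $M=\lceil\sqrt m\rceil$ and $J=\lceil1/\lambda\rceil$. By symmetry and Chebyshev's inequality, $P(0\le\tilde Y<2M)\ge3/8$. Monotonicity then gives $P(0\le\tilde Y<2J)\ge\frac38\min\{1,J/M\}$. By~\eqref{eq:tilt} and~\eqref{eq:compare},
\[
P(Y\ge0)\ge\frac38\,e^{-L}e^{-2-2\lambda}\min\bigg\{1,\frac1{2\lambda\sqrt m}\bigg\}\ge c\kappa .
\]

(c) For $d=2f$, the law of $Z$ is the mixture $(1-\delta)(p,r,r)+\delta(1,0,0)$. Also, $\rho e^\lambda=\sqrt{pr}+2p\ge r+2p=1+\delta$. Therefore
\[
\Ex e^{\lambda Z}=(1-\delta)\rho+\delta e^{-\lambda}
\le\rho\Big(1-\frac{\delta^2}{1+\delta}\Big)\le\rho\,e^{-\delta^2/2}.
\]
So $\Ex e^{\lambda Y}\le e^{-L-2K}$. The claim follows from $(1+x)_+\le e^x$ with $x=\lambda Y+K$.
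\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $n\kappa\le1$, since otherwise the bound is trivial for $C\ge1$. Then
\begin{equation}\label{eq:logn}
\log n\le L+\tfrac12\log(1+L)\le\tfrac32L .
\end{equation}
Give weight $1$ to short quartets and weight $W=1+K$ to long ones. For short quartets, use Lemma~\ref{lem:cells} and Lemma~\ref{lem:one}(a). A long quartet has $d\ge2f$ and $D_w(q)\ge D(q)$, so Lemma~\ref{lem:total} and Lemma~\ref{lem:one}(c) apply. We obtain
\[
\sum_qh_q\le2C\kappa\Big(16n+\frac{96\,n\log_2n}{1+K}\Big)+18\,n\log(en)\,e^{-L-K}.
\]
By~\eqref{eq:compare} and~\eqref{eq:logn}, the ratio $\log_2n/(1+K)$ is bounded by a constant, and
\[
\log(en)\,e^{-K}\le\big(1+\tfrac32L\big)e^{-cL}\le\frac{C}{\sqrt{1+L}} .
\]
Thus, with these weights,
\begin{equation}\label{eq:hsum}
\sum_qh_q\le Cn\kappa\qquad\text{whenever }n\kappa\le1 .
\end{equation}
Lemma~\ref{lem:union} completes the proof.
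\end{proof}

\subsection{Proof of Theorem~\ref{thm:explicit}}\label{sec:p-explicit}

\begin{proof}
Take all weights equal to $1$ and $\lambda=\frac12\log(p_0/r_0)$. The contribution $Z$ of one gene to $Y_{qj}$ satisfies
\[
\Ex e^{\lambda Z}\le1-p_0(1-e^{-\lambda})+r_0(e^\lambda-1)=1-(\sqrt{p_0}-\sqrt{r_0})^2=:\rho_0 .
\]
Since $(1+x)_+\le e^x$, Lemma~\ref{lem:union} gives $P(E)\le2\rho_0^m\sum_q1/D(q)$. The sum is at most $\binom n4$ because $D(q)\ge1$, and at most $9n\log(en)$ by Lemma~\ref{lem:total}. Under the MSC, take $p_0=p$ and $r_0=r$. As $p+2r=1$, we get $\rho_0=e^{-I(f)}$, and~\eqref{eq:explicit} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:greedy}}

\begin{proof}
We use backwards analysis~\cite{Sei}. Assume again that $n\kappa\le1$. For a set $X$ of $k\ge4$ species, let $S|X$ be the restriction of $S$ to $X$. Its internal branches are paths of internal branches of $S$, so they have length at least $f$. Restriction preserves quartet probabilities and the lengths of middle paths. Let $h_q^X$ be the quantity in Lemma~\ref{lem:union} for the tree $S|X$, with weights $1$ and $1+K$ on its short and long quartets. Since $k\kappa\le1$, the bound~\eqref{eq:hsum} gives $\sum_{q\subseteq X}h_q^X\le Ck\kappa$.

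Let $x_1,\dots,x_n$ be the random order, which is independent of the genes, and let $X_k=\{x_1,\dots,x_k\}$. Suppose that the first mistake occurs when $x_k$ is placed. Then $S|X_k$ was one of the candidates. So the chosen tree $T\ne S|X_k$ scores at least as well as $S|X_k$, and the two trees differ only on quartets containing $x_k$. By Lemma~\ref{lem:union}, conditionally on the order, this has probability at most
\[
\sum_{q\subseteq X_k,\ q\ni x_k}h_q^{X_k}.
\]
Given the set $X_k$, the species $x_k$ is uniform in it, and so belongs to a given quartet with probability $4/k$. The first mistake therefore occurs at step $k$ with probability at most $(4/k)\,Ck\kappa=4C\kappa$. Summing over $k$ proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:p-lower}

\begin{proof}
Let $k=\lfloor(n-1)/3\rfloor$, so that $k\ge n/6$. Fix a rooted binary tree $B$ with $n-2k$ leaves and all branch lengths equal to $g\ge f$. Replace $k$ of its leaves by rooted trees on fixed disjoint triples of species, each with an internal branch of length $f$. Each triple can be resolved in three ways, which gives $3^k$ species trees in $\mathcal S(n,f)$. Their unrooted topologies are distinct, because a triple together with any outside leaf reveals the resolution of that triple. Choose one of these trees uniformly at random.

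First consider an ideal experiment. Each gene independently reports a resolution of each triple, equal to the true one with probability $p$ and to each other one with probability $r$, independently across triples. The observed rooted gene tree is $B$ with the reported resolutions inserted.

This is the limit of the MSC as $g\to\infty$. To see this, generate the reports by letting the coalescent in the branch above each triple run indefinitely. The reports then have the stated distribution, and they are independent because different triples use disjoint branches. The actual gene tree topologies equal the ideal ones if, for every gene and every branch of $B$, all lineages entering the branch merge within time $g$. For fixed $n$ and $m$, this event has probability tending to $1$ as $g\to\infty$.

In the ideal experiment, the posterior distribution is a product over the triples. A resolution that is reported $i$ times has posterior probability proportional to $(p/r)^i$. The probability of recovering the whole tree is therefore maximized by choosing a most frequent resolution for each triple, with ties broken uniformly and independently. This rule succeeds with probability $(1-\beta)^k$, where $\beta$ is its error probability on one triple.

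If a specified wrong resolution is reported at least as often as the true one, the rule errs on that triple with conditional probability at least $1/2$. The difference between these two counts has the law of $Y$ in Lemma~\ref{lem:one}(b). Hence $\beta\ge c\kappa/2$.

It follows that, as $g\to\infty$, the limit inferior of the average error of any topology method is at least
\[
1-(1-\beta)^k\ge1-e^{-cn\kappa/12}.
\]
So, for some finite $g$, its error on one of the $3^k$ trees is at least $1-e^{-cn\kappa/24}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:threshold}}

\begin{proof}
Regard $\kappa(L)=e^{-L}/\sqrt{1+L}$ as a function of $L\ge0$. It satisfies $\kappa(L+x)\le e^{-x}\kappa(L)$ for $x\ge0$. Let $\ell=\log(n/\epsilon)\ge\log8$ and $L_*=m_*I(f)=\ell-\frac12\log\ell$. Then
\[
n\kappa(L_*)=\epsilon\sqrt{\frac{\ell}{1+L_*}}\in[\epsilon/2,\,2\epsilon].
\]
Let $C$ and $c$ be the constants in Theorems~\ref{thm:main}, \ref{thm:greedy} and~\ref{thm:lower}. Choose $x>0$ with $e^x\ge\max\{2C,4/c\}$. If $mI(f)\ge L_*+x$, then $Cn\kappa\le\epsilon$. If $mI(f)\le L_*-x$, then $cn\kappa\ge2\epsilon$, and $1-e^{-2\epsilon}>\epsilon$ because $0<\epsilon\le1/2$. The corollary thus holds with the constant $x$.
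\end{proof}

\end{document}
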